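# Second-order thresholds for Rademacher and sparse spiked tensors at large order or low density

Claude

*Autonomous unpublished manuscript*

## Abstract

Perry, Wein and Bandeira showed that a Rademacher or sparse Rademacher spike becomes detectable in a Gaussian $d$-tensor at $\lambda^2/4\approx s$, the entropy density of the prior, when the order $d$ is large or the density $\rho$ of nonzero entries is small. Their upper bound uses maximum likelihood. In the same two limits, we determine how far this bound can be lowered, both for maximum likelihood and for arbitrary procedures.

For the Rademacher prior, let $\Delta=2^{-d}/\sqrt{4\pi d\log 2}$. As $d\to\infty$, the maximum of the noise, the maximum likelihood threshold and the information-theoretic threshold lie at $\lambda^2/4=\log 2-(r+o(1))\Delta$, with $r=1$, $3$ and $\pi$ respectively. For fixed $d\ge2$ and $\rho\to0$, which includes sparse PCA, the correction has order $\rho^{(d+1)^2/(4d)}/\sqrt{\log(1/\rho)}$, and we again find all three constants. In both limits we also obtain, in closed form, the second-order threshold of the tempered posterior at each temperature between maximum likelihood and posterior sampling.

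## 1 Introduction

In the spiked tensor model one observes $T=\lambda x^{\otimes d}+W$, where $W$ is Gaussian noise and $x$ is a unit vector drawn from a prior. For the Rademacher and sparse Rademacher priors, Perry, Wein and Bandeira [PWB] proved that exhaustive search succeeds once $\lambda>2\sqrt s$. Their noise conditioning method gives a lower bound that matches this to a factor $1+o(1)$, as $d\to\infty$ or $\rho\to0$.

At that precision three different quantities coincide: the maximum of the noise over the support of the prior, the threshold of the maximum likelihood estimator (MLE), and the threshold of the best estimator. We compute the next term of each, which answers the following questions in both limits.

- *How far can the bound $2\sqrt s$ be lowered?*

  By an amount that is exponentially small in $d$, or polynomially small in $\rho$. It is a vanishing fraction of the gap between the two bounds of [PWB].

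- *How much of this improvement is available to maximum likelihood?*

  A fraction $3/\pi$ as $d\to\infty$, and about $0.909$ for sparse PCA as $\rho\to0$. In the remaining window the MLE is asymptotically orthogonal to the spike, while a posterior sample recovers almost all of it.

- *How large is the push-out effect for these priors?*

  For the spherical prior, [PWB] showed that a spike can raise the maximum of the tensor before $\lambda$ reaches the maximum of the noise. We find the asymptotic width of the corresponding interval for the discrete priors.

**Our techniques and prior work.** For product priors, the information-theoretic threshold is now characterized by the replica formula [LM, LMLKZ, Che, CHL]. Its expansion could be extracted from that formula, so we claim little novelty for this constant alone. For the spherical prior, the MLE attains the threshold [JLM]. For sparse priors, first-order results appear in [BMVVX, NZ], and for the MLE in [GJS, CPSB].

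Below the Bayes temperature, the spike competes with the glassy phase of the noise, and this is the main difficulty. In the Rademacher case the noise is the Ising $d$-spin glass. Its large-$d$ expansions go back to Gardner's replica calculation [Gar]. Talagrand [Tal00] analyzed its low-temperature phase for large $d$, its ground state is given by a Parisi formula [AC], and [GJK] proves the first-order value by elementary means.

In physics, a threshold that worsens on cooling below the Bayes temperature is called *reentrant*. Nishimori [Nis] finds reentrance by the replica method in the Rademacher model of [NW]. Pei [Pei] studies vertical and reentrant boundaries rigorously, and shows that the boundary is vertical in the Sherrington–Kirkpatrick model. Our contribution is the asymptotic size and shape of this boundary, and the extension of all these quantities to sparse priors. We know of no earlier proof of either.

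We bound the free energy of the noise from above by a one-step version of Guerra's comparison [Gue]. For the matching lower bound we apply the second moment method to strict local maxima with prescribed local fields, and then use concentration as in [Fri]. Second moments of stable local optima appear in [DGZ, MSS]. Intermediate overlaps are handled by the noise conditioning inequality of [PWB].

### 1.1 Preliminaries

We use the normalization of [PWB]. The tensor $W$ is the symmetrization of an array of independent $\mathcal N(0,2/n)$ entries. Let $\rho\in(0,1]$, with $k=\rho n$ an integer. The spike $x$ is uniform on
$$\Sigma=\{v\in\{0,\pm1/\sqrt k\}^n:\|v\|=1\},$$
so $\rho=1$ is the Rademacher prior. With $H$ the binary entropy, put
$$s=H(\rho)+\rho\log2,\qquad L=s/\rho,\qquad K=dL.$$
Then $e^{ns-O(\log n)}\le|\Sigma|\le e^{ns}$.

*Strong detection* means distinguishing $T$ from $W$ with vanishing error. A unit vector $\hat x=\hat x(T)$ achieves *weak recovery* if $\liminf_n\mathbb E\langle x,\hat x\rangle^d>0$. We study three quantities:

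- $\lambda_{\rm IT}$, the infimum of the $\lambda$ at which some estimator achieves weak recovery;
- $\lambda_{\rm ML}$, the same infimum for the MLE, $\arg\max_{v\in\Sigma}\langle T,v^{\otimes d}\rangle$;
- $\mu$, any limit point of $\mathbb E\max_{v\in\Sigma}\langle W,v^{\otimes d}\rangle$ as $n\to\infty$.

We always let $n\to\infty$ first, and then take one of two limits. In both, $K\to\infty$. Each comes with exponents $a_1+a_2=1$.

- **Large order:** $\rho$ is fixed and $d\to\infty$. Here $a_1=a_2=\frac12$.
- **Sparse:** $d\ge2$ is fixed and $\rho\to0$. Here $a_1=\frac{d-1}{2d}$ and $a_2=\frac{d+1}{2d}$.

For $\rho<1$ let $\Lambda=\log\frac{2(1-\rho)}\rho$. The scale of the second-order term is
$$\Delta=\frac{e^{-K}}{\sqrt{4\pi K}}\quad(\rho=1),\qquad \Delta=\frac{\rho}{a_1a_2\sqrt{4\pi K}}\exp\Big(-\frac{(K-\Lambda)^2}{4K}\Big)\quad(\rho<1).$$

The notation $o(\cdot)$ refers to this iterated limit. The notations $o_n(\cdot)$, $\Omega(n)$ and "whp" refer to $n\to\infty$ with $d,\rho$ fixed. Positive constants $c,C$ do not depend on $n$ or $K$. We assume throughout that $K$ is sufficiently large; in particular $\Delta\le\rho e^{-cK}$.

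### 1.2 Summary of results

**Theorem 1.1 (large $d$).** *Fix $\rho\in(0,1]$. As $d\to\infty$,*
$$\frac{\mu^2}4=s-(1+o(1))\Delta,\qquad\frac{\lambda_{\rm ML}^2}4=s-(3+o(1))\Delta,\qquad\frac{\lambda_{\rm IT}^2}4=s-(\pi+o(1))\Delta.$$

**Theorem 1.2 ($\rho\to0$).** *Fix $d\ge2$. As $\rho\to0$, the same expansions hold with $1,3,\pi$ replaced by*
$$1,\qquad 1+a_1^{-a_2}a_2^{-a_1},\qquad\frac{\pi}{\cos(\pi/(2d))},$$
*and $\Delta\asymp\rho^{(d+1)^2/(4d)}/\sqrt{\log(1/\rho)}$.*

For sparse PCA ($d=2$), the scale is $\rho^{9/8}/\sqrt{\log(1/\rho)}$. The constants are $1$, $1+4\cdot3^{-1/4}\approx4.04$ and $\pi\sqrt2\approx4.44$. For every $d$ the second constant is smaller than the third (Appendix A).

The two thresholds are the endpoints of one curve. Let
$$\ell(v)=\tfrac{n\lambda}2\langle T,v^{\otimes d}\rangle,$$
and draw $\hat x_\theta\in\Sigma$ with probability proportional to $e^{\ell(v)/\theta}$. Then $\hat x_1$ is a posterior sample, and we let $\hat x_0$ be the MLE. For $\theta\in[0,1]$ define, by continuity at the endpoints,
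$$A(\theta)=\frac{\Gamma(1-a_1\theta)\,\Gamma(1-a_2\theta)}{\Gamma(1-\theta)},\qquad B(\theta)=\frac{\pi\theta}{\sin(\pi a_1\theta)^{a_2}\,\sin(\pi a_2\theta)^{a_1}},\qquad R=A+B.$$

**Theorem 1.3 (temperatures in $[0,1]$).** *Fix $\theta\in[0,1]$ and $r\in\mathbb R$, and let $\lambda^2/4=s-r\Delta$. In either limit, the following hold once $K$ is sufficiently large.*

1. *If $r>R(\theta)$, then $\langle x,\hat x_\theta\rangle\to0$ in probability as $n\to\infty$.*
2. *If $r<R(\theta)$, then $\langle x,\hat x_\theta\rangle^d\ge(1-K^{-3})^d$ whp.*
3. *If $r<R(1)$, strong detection is possible. If $r>R(1)$, strong detection and weak recovery are impossible, and for $d\ge3$ the total variation distance between the laws of $T$ and $W$ tends to $0$.*

For large $d$, the curve is
$$R(\theta)=\frac{\Gamma(1-\theta/2)^2}{\Gamma(1-\theta)}+\frac{\pi\theta}{\sin(\pi\theta/2)},\qquad R(0)=3,\quad R(1)=\pi.$$
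We do not give an explicit value of $K$ beyond which the theorem applies.

The next statement shows that the true threshold lies at the upper end of the interval left by [PWB].

**Proposition 1.4.** *Let $\lambda^*$ be the noise conditioning lower bound of [PWB]. In either limit, $(s-(\lambda^*)^2/4)/\Delta\to\infty$.*

Section 2 states two free energy theorems and explains the constants. Section 3 derives Theorems 1.1–1.3 from them. Section 4 describes the neighborhood of a point of $\Sigma$, and Sections 5 and 6 prove the free energy theorems. The appendices contain the integrals and the proof of Proposition 1.4.

## 2 Free energy techniques

### 2.1 Main free energy theorems

Fix $\theta\in[0,1]$ and $r\in\mathbb R$; constants may depend on both. Put
$$\kappa=\lambda^2/4=s-r\Delta,\qquad G(v)=\tfrac{n\lambda}2\langle W,v^{\otimes d}\rangle.$$
The process $G$ has covariance $2n\kappa\langle v,v'\rangle^d$. Writing $q=\langle v,x\rangle$, we have $\ell(v)=2n\kappa q^d+G(v)$. For a function $\Phi$ on $U\subset\Sigma$, let
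$$F_\theta(\Phi;U)=\theta\log\sum_{v\in U}e^{\Phi(v)/\theta},\qquad F_0(\Phi;U)=\max_U\Phi.$$
Note that $F_\theta\le F_1$.

**Theorem 2.1 (unspiked model).** *In either limit, whp*
$$F_\theta(G;\Sigma)=n\big[\kappa+s-(A(\theta)+o(1))\Delta\big].$$

**Theorem 2.2 (spiked model).** *Let $\mathcal N=\{v:q^d\ge(1-K^{-3})^d\}$ and $\mathcal C=\{v:|q|\le K^{-3}\}$. In either limit, for large $K$, each of the following holds whp.*

1. $F_\theta(\ell;\mathcal N)=n[\kappa+s+(B(\theta)-r+o(1))\Delta]$.
2. $F_1(\ell;\Sigma\setminus(\mathcal N\cup\mathcal C))\le n[\kappa+s-c\rho K^{-6}]$.
3. *For any $m>0$ independent of $n$,* $\;F_\theta(\ell;\mathcal C\cap\{|q|\ge m\})\le F_\theta(G;\Sigma)-\Omega(n)$.

### 2.2 Proof idea: unstable coordinates

Consider the Rademacher prior. Flipping one coordinate of the spike lowers $\ell$ by a random cost $y$, which is usually large. Costs of order one are rare, with intensity $n\Delta\cdot\frac12e^{y/2}dy$. They are rare enough that the corresponding flips barely interact.

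Making every profitable flip gains $n\Delta\int\frac12e^{y/2}(-y)_+\,dy=2n\Delta$. The posterior sums over all flips, and gains $n\Delta\int\frac12e^{y/2}\log(1+e^{-y})\,dy=\pi n\Delta$.

A maximizer of the noise can have no profitable flip. This requirement has probability about $e^{-n\Delta}$, which lowers the maximum of the noise by one unit. The MLE therefore gains $2+1=3$ units.

### 2.3 Gaussian tools

We use four standard results; see [LT, Nel, Tal14].

**(T1) Concentration.** For fixed $U$, the variable $F_\theta(G;U)$ is farther than $t$ from its mean with probability at most $2e^{-t^2/(4n\kappa)}$.

**(T2) Slepian–Kahane inequality.** Let $X,Y$ be centered Gaussian vectors with equal variances and $\operatorname{Cov}X\ge\operatorname{Cov}Y$ entrywise. Let $\Xi$ be smooth, with $\Xi$ and its derivatives of at most exponential growth, and with $\partial_i\partial_j\Xi\le0$ for $i\ne j$. Then $\mathbb E\,\Xi(X)\le\mathbb E\,\Xi(Y)$.

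**(T3) Hypercontractivity.** If standard Gaussian vectors $Y,Y'$ are jointly Gaussian with cross-covariance $\varrho I$, then $\mathbb E f_1(Y)f_2(Y')\le\|f_1\|_{1+|\varrho|}\|f_2\|_{1+|\varrho|}$.

**(T4) Talagrand's comparison.** Let $X$ be a centered Gaussian process on a finite set. Suppose that for all $v,v'$ and $t>0$,
$$\Pr[|Y_v-Y_{v'}|\ge t]\le2\exp\big(-t^2/(2\mathbb E(X_v-X_{v'})^2)\big).$$
Then $\mathbb E\max_{v,v'}|Y_v-Y_{v'}|\le C\,\mathbb E\max_vX_v$, with $C$ universal.

### 2.4 Overlap tails

Write $\bar v=\sqrt k\,v\in\{0,\pm1\}^n$. For uniform $v$, the quantity $\langle\bar v,\bar x\rangle$ is a sum of a hypergeometric number of independent signs. Hoeffding's comparison with the binomial [Hoe] gives
$$\Pr[q\ge t]\le\exp\big(-k[zt-\rho(\cosh z-1)]\big),\qquad z\ge0.\tag{1}$$
Taking $z=\min(t/\rho,1)$ yields
$$\Pr[q\ge t]\le e^{-nf(t)},\qquad f(t)=0.4\min(t^2,\rho t).\tag{2}$$
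For any constant $C$ and large $K$,
$$C\rho K\,t^d\le f(t)/2\qquad\text{for }0\le t\le K^{-3}.\tag{3}$$
Indeed, both $Kt^{d-1}$ and $\rho Kt^{d-2}$ tend to $0$ uniformly in either limit.

## 3 Results for the thresholds

**Proof of Theorem 1.3.** Let $F=F_\theta(G;\Sigma)$. The Gibbs measure of $G$ is independent of $x$, and $\mathbb E\langle x,v\rangle^2=1/n$ for each $v$. So whp at least half of its mass lies on $|q|\le n^{-1/3}$. It follows that
$$F_\theta(\ell;\Sigma)\ge F-o_n(n).$$
In the other direction, $F_\theta(\ell;\{|q|\le m\})\le F+2n\kappa m^d$ for every $m$.

If $r>R(\theta)$, Theorems 2.1 and 2.2 give $F_\theta(\ell;\{|q|\ge m\})\le F-\Omega(n)$ for every $m>0$. This proves part 1. If $r<R(\theta)$, take $m$ small. Then $F_\theta(\ell;\mathcal N)$ exceeds $F_\theta(\ell;\Sigma\setminus\mathcal N)$ by $\Omega(n)$, which proves part 2.

For part 3, let $P$ and $Q$ be the spiked and unspiked laws. Their likelihood ratio is
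$$\mathcal L=|\Sigma|^{-1}\sum_ve^{\ell(v)-n\kappa}.$$
Note that $R(1)=B(1)$. If $r<B(1)$, then $\mathcal L\ge e^{\Omega(n)}$ whp under $P$, by Theorem 2.2(1). Under $Q$ we have $\mathcal L\le n$ whp, so strong detection is possible.

Suppose $r>B(1)$. By Theorem 2.2(1–2), the terms outside $\mathcal C$ contribute $e^{-\Omega(n)}$ to $\mathcal L$, whp under $P$. The remaining part $\mathcal L_0$ has mean
$$\mathbb E_P\mathcal L_0=\mathbb E\big[\mathbf 1_{|q|\le K^{-3}}\,e^{2n\kappa q^d}\big].$$
By (2) and (3), the variable on the right exceeds $z\geq1$ with probability at most $2z^{-2}$, so it is uniformly integrable. Thus $\mathcal L$ is tight under $P$. This makes $P$ contiguous to $Q$ and rules out strong detection.

If $d\ge3$, then $nq^d\to0$ in probability, so $\mathbb E_P\mathcal L_0\to1$. For any $\epsilon>0$, Jensen's inequality gives
$$\mathbb E_Q\sqrt{\mathcal L}=\mathbb E_P\mathcal L^{-1/2}\ge\mathbb E_P(\mathcal L_0+\epsilon)^{-1/2}-o_n(1)\ge(1+\epsilon)^{-1/2}-o_n(1).$$
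Hence the total variation distance tends to $0$.

Finally, for every $d\ge2$ and every estimator,
$$\mathbb E\langle x,\hat x\rangle^2\le\mathbb E\big\|\mathbb E[xx^\top\mid T]\big\|_F\le\big(\mathbb E\langle x,\hat x_1\rangle^2\big)^{1/2},$$
which tends to $0$ by part 1. ∎

**Proof of Theorems 1.1 and 1.2.** The expansion of $\mu$ is Theorem 2.1 with $\theta=r=0$, together with (T1), since $A(0)=1$.

One can lower $\lambda$ by adding independent noise and rescaling, so feasibility is monotone in $\lambda$. For fixed $x$ and $W$, the quantity $\langle x,\hat x_0\rangle^d$ is a subgradient of the convex function $\lambda\mapsto\max_v\langle T,v^{\otimes d}\rangle$, so it is also monotone. Theorem 1.3 therefore locates $\lambda_{\rm ML}$ and $\lambda_{\rm IT}$, with
$$R(0)=1+a_1^{-a_2}a_2^{-a_1},\qquad R(1)=\pi/\sin(\pi a_1).$$
The order of $\Delta$ in the sparse limit follows from $L=\Lambda+1+o(1)$. ∎

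The proof of Theorem 1.3 also shows that $\max_v\langle T,v^{\otimes d}\rangle$ separates from the maximum of the noise at $r=R(0)$. So the push-out interval has width $(B(0)+o(1))\Delta$ on the scale of $\lambda^2/4$.

## 4 The neighborhood of a point

Fix a center $x\in\Sigma$, with support $S$. For $v\in\Sigma$, set $\delta=1-q$ and $D=k\delta$. If $v$ arises from $x$ by $j$ removals, $j$ insertions and $j'$ sign flips, then $D=j+2j'$. We call these operations *moves*. Thus $D$ is at most twice the number of moves. Put
$$\delta_0=K^{-3},\qquad\delta_1=10^{-5}/d,\qquad\eta=K^{-1/3},\qquad b^2=2\kappa d/\rho=2K+o(1).$$

### 4.1 Counting by overlap

For $0<\delta\le1$, the number $N_D$ of points at distance $D$ satisfies
$$\log N_D\le DJ(\delta),\qquad J(\delta)=L+2\log(1/\delta)+4.\tag{4}$$
To see this, weight a removal by $\delta$, an insertion by $\rho\delta$, and a flip by $\rho^2\delta^4$. Then
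$$N_D(\rho\delta^2)^D\le(1+\delta+\rho^2\delta^4)^k(1+2\rho\delta)^n\le e^{4D},$$
and $\log(1/\rho)\le L$.

Call an overlap $q$ *intermediate* if $|q|>K^{-3}$ and $q^d<(1-\delta_1)^d$. The next lemma is the noise conditioning inequality of [PWB], with a margin much larger than $\Delta$.

**Lemma 4.1.** *Let $q$ be intermediate and $\beta=\max(q^d,0)$. Then*
$$\#\{v:\langle v,x\rangle=q\}\le\exp\Big(n\Big[s\frac{1-\beta}{1+\beta}-c\rho K^{-6}\Big]\Big).$$

*Proof.* Let $t=|q|$. It suffices to bound the fraction of such $v$ by $\exp(-n[2s\beta/(1+\beta)+c\rho K^{-6}])$. If $\beta=0$, use (2) and $f(t)\ge0.4\rho t^2$. Otherwise $t<1-\delta_1$.

In the sparse limit, (1) with $z=\log(t/\rho)$ gives a rate at least
$$\rho t(\log(t/\rho)-1)=(1-o(1))st,$$
uniformly for $t\ge K^{-3}$. Also $2\beta/(1+\beta)\le2t^2/(1+t^2)\le(1-c)t$, which suffices.

In the large order limit, suppose first that $t\le1-d^{-1/2}$. Then $2s\beta\le0.1\rho t^2$, and (2) suffices. For larger $t$, (4) bounds the number of points by $e^{o(1)n}$, while $\beta\le\exp(-10^{-5})$ is bounded away from $1$. ∎

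### 4.2 Linearization

Decompose the noise according to the number of tensor factors orthogonal to $x$. If $\Phi=G$, or if $\Phi=\ell$ and $x$ is the spike, then
$$\Phi(v)=q^d\Phi(x)+q^{d-1}b\langle g,\bar v\rangle+\mathcal E(v).\tag{5}$$
Here $g$ is standard Gaussian on $x^\perp$, and $\Phi(x)$, $g$, $\mathcal E$ are independent. The process $\mathcal E$ is centered Gaussian, with
$$\operatorname{Var}\mathcal E(v)=2n\kappa\Pr[\operatorname{Bin}(d,1-q^2)\ge2]\le2b^2d\delta D.$$

Let $Z=g+Nx$, where $N$ is an auxiliary independent standard Gaussian. Then $Z$ is standard Gaussian in $\mathbb R^n$. Define
$$\Psi(v)=-b^2D+b\langle Z,\bar v-\bar x\rangle.$$
We use two good events.

**The event $\mathcal R$** is that $|\mathcal E(v)|\le bD\sqrt{8d\delta J(\delta)}$ whenever $0<\delta\le1$. By (4), it fails with probability at most $2\sum_De^{-DJ(D/k)}=o_n(1)$.

**The event $\mathcal G$** is that $|\langle g,\bar v\rangle|\le0.71\,bD'$ for all integers $D'\in[k\delta_0,k]$ and all $v$ with $D\le D'$. It fails with probability at most $Ce^{-k\delta_0}$.

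To check this, note that $\langle g,\bar v\rangle=\langle g,\bar v-\bar x\rangle$. The vector $\bar v-\bar x$ has at most $D'$ nonzero entries outside $S$, of size $1$, and at most $D'$ inside $S$, of size at most $2$. Take separate union bounds over the at most $(2en/D')^{D'}$ and $(2ek/D')^{D'}$ signed sets. Except with probability $2e^{-D'}$, the total is at most $D'(\sqrt{2L}+C\sqrt{\log K})$. This is at most $0.71\,bD'$ because $2L\le K$.

**Lemma 4.2.** *Suppose that $\mathcal R$ and $\mathcal G$ hold, that $|N|\le\sqrt k/K$, and that $\Phi(x)=2n\kappa+O(n\Delta)$. Then:*

(a) *if $\delta\le\delta_0$, then $|\Phi(v)-\Phi(x)-\Psi(v)|\le\eta D/4$;*

(b) $\sum_{v:\,\delta_0<\delta\le\delta_1}e^{\Phi(v)-\Phi(x)}\le e^{-k\delta_0}$.

*Proof.* (a) We bound the three terms of (5), using $d=O(K)$. First,
$$(q^d-1)\Phi(x)=-b^2D+D\cdot O(b^2d\delta_0+d\Delta/\rho).$$
Second, $\mathcal G$ with $D'=\lceil k\delta_0\rceil$ shows that dropping the factor $q^{d-1}$ costs $O(d\delta\cdot b^2k\delta_0)=O(D/K)$. Replacing $\langle g,\bar v\rangle$ by $\langle Z,\bar v-\bar x\rangle$ costs $b|N|D/\sqrt k\le bD/K$. Third, $\delta J(\delta)$ is increasing, so $|\mathcal E(v)|=O(D\sqrt{\log K/K})$. All these errors are $o(\eta)D$.

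(b) In this range $J(\delta)\le0.26b^2$. The three terms give
$$\Phi(v)-\Phi(x)\le b^2D\,(-0.999+0.71+0.005)\le-0.28b^2D.$$
Now sum over $D>k\delta_0$ using (4). ∎

### 4.3 Costs of moves

We divide the coordinates into two classes, and give each coordinate a *primary* move of cost $y_i$.

For $\rho<1$, let $\tau=b/2+\Lambda/b$.

- Class 1 is $S$. The primary move is removal, with $y_i=b(b-\tau+\bar x_iZ_i)$. The secondary move is a flip, with cost $y_i'=2b(b+\bar x_iZ_i)$.
- Class 2 is $S^c$. The primary move is insertion with the sign of $Z_i$, with $y_i=b(\tau-|Z_i|)$. The secondary move is insertion with the other sign, with cost $y_i'=b(\tau+|Z_i|)$.

For $\rho=1$, the classes are the two halves of $\{1,\dots,n\}$. The only move is a flip, which we count as primary, with $y_i=2b(b+\bar x_iZ_i)$.

Removals and insertions are equal in number, so $-\Psi(v)$ is the total cost of the moves leading to $v$. The total is unchanged if we subtract $t_1$ from each removal cost and $t_2=-t_1$ from each insertion cost. When $\rho=1$ we will only use $t_1=t_2=0$.

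**Lemma 4.3.** *Let $\omega$ be a measurable function with $|\omega(y)|\le C(1+|y|)\min(1,e^{-y})$. Then*
$$\sum_{i\in\text{class }j}\mathbb E\,\omega(y_i)=n\Delta\Big(a_1a_2\int_{\mathbb R} e^{a_jy}\omega(y)\,dy+o(1)\Big).$$
*On the left, $\omega$ may be replaced by functions that obey the same bound and converge to $\omega$ almost everywhere as $K\to\infty$. For $\rho<1$, we also have $\sum_i\mathbb E\log(1+e^{C-y_i'})=o(n\Delta)$.*

*Proof.* Let $\varphi$ be the standard Gaussian density, and suppose $\rho<1$. The choice of $\tau$ gives
$$\rho\varphi(b-\tau)/b=2(1-\rho)\varphi(\tau)/b=(1+o(1))a_1a_2\Delta.$$
Hence the densities of the costs in class $j$ sum to
$$(1+o(1))\,n\Delta\,a_1a_2\exp\big(a_j'y-y^2/(2b^2)\big),$$
restricted to $y\le b\tau$ in class 2. Here $a_1'=1-\tau/b\to a_1$ and $a_2'=\tau/b\to a_2$. For $\rho=1$, each cost has density $\frac{\varphi(b)}{2b}\exp(y/2-y^2/(8b^2))$, and $\varphi(b)/b\sim\Delta$. Dominated convergence proves the first claim.

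For the second, use $\log(1+z)\le\sqrt z$ in class 1 and $\log(1+z)\le z$ in class 2. Both sums are $O(ke^{-b^2/2})=o(n\Delta)$. ∎

Define
$$\psi(y)=\theta\log(1+e^{-y/\theta}),\qquad\phi(y)=\frac1{1+e^{y/\theta}},$$
with $\psi(y)=(-y)_+$ and $\phi(y)=\mathbf 1_{y<0}$ at $\theta=0$. They satisfy
$$\psi(y)=-y\phi(y)+\theta H(\phi(y)).\tag{6}$$

**Lemma 4.4.** *Assume conclusion (a) of Lemma 4.2. Suppose that each fixed bounded interval $I$ contains $n\Delta(\int_I\nu_j+o(1))$ primary costs of class $j$, where $\nu_j$ is a fixed function with $0\le\nu_j(y)\le Ce^{a_jy}$. Suppose also that $t_1=-t_2$ satisfy*
$$\int\nu_1(y)\phi(y-t_1)\,dy=\int\nu_2(y)\phi(y-t_2)\,dy.\tag{7}$$
*Then*
$$F_\theta(\Phi;\{\delta\le\delta_0\})\ge\Phi(x)+n\Delta\Big(\sum_j\int\nu_j(y)\psi(y-t_j)\,dy-o(1)\Big).$$

*Proof.* If both sides of (7) vanish, so do the integrals in the conclusion, and $v=x$ suffices.

Otherwise fix $\epsilon>0$, and divide a long bounded interval into short cells. In the cell at $y$, make the primary move on a fraction $\phi(y-t_j)$ of the class $j$ coordinates. By (7), the ratio between the numbers of moves in the two classes can be made arbitrarily close to $1$. Reduce the fractions slightly in one class so that the numbers agree.

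Every resulting point lies in $\Sigma$ and has $D=O(n\Delta)\le k\delta_0$. For a long enough interval and short enough cells, the logarithm of the number of these points is at least
$$n\Delta\Big(\sum_j\int\nu_j(y)H(\phi(y-t_j))\,dy-\epsilon\Big).$$
Each of them satisfies
$$\Psi(v)\ge-n\Delta\Big(\sum_j\int\nu_j(y)(y-t_j)\phi(y-t_j)\,dy+\epsilon\Big).$$
The linearization error is $O(\eta n\Delta)$. Apply (6) and let $\epsilon\to0$. ∎

## 5 Proof of Theorem 2.1

Appendix A shows that, for $j=1,2$ and any $u_1=-u_2$,
$$A(\theta)=a_1a_2\int e^{a_jy}\big(1+e^{-y}-e^{\psi(y)}\big)dy=a_1a_2\sum_{i=1}^2\int e^{a_iy}\big(1-e^{\psi(y)}\mathbf 1_{y>u_i}\big)dy.\tag{8}$$

### 5.1 Upper bound

Add to $G$ a single independent centered Gaussian of variance $2n\kappa(d-1)$. The new process has covariance
$$2n\kappa(\langle v,v'\rangle^d+d-1)\ge2n\kappa d\langle v,v'\rangle,$$
with equality on the diagonal. The right side is the covariance of $b\langle Z,\bar v\rangle$. Apply (T2) to $\Xi(X)=(\sum_ve^{X_v/\theta})^\theta$:
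$$e^{n\kappa(d-1)}\,\mathbb Ee^{F_\theta(G;\Sigma)}\le\mathbb E\Big(\sum_ve^{b\langle Z,\bar v\rangle/\theta}\Big)^\theta.\tag{9}$$
At $\theta=0$, this and the formulas below are understood as limits.

Suppose $\rho<1$. Insert the factor $e^{b\tau(k-\|\bar v\|_1)/\theta}=1$ and extend the sum to $\{0,\pm1\}^n$. With $y,y'$ distributed as the costs of a class 2 coordinate, the right side of (9) is at most
$$e^{b\tau k}\big(\mathbb E[e^{\psi(y)}+e^{-y'}]\big)^n.$$
We have $\mathbb E[1+e^{-y}+e^{-y'}]=1+2e^{-\Lambda}=1/(1-\rho)$. So Lemma 4.3 and (8) give
$$\mathbb E[e^{\psi(y)}+e^{-y'}]=\frac{1-(A(\theta)+o(1))\Delta}{1-\rho}.$$
Also $e^{b\tau k}(1-\rho)^{-n}=e^{n(\kappa d+s)}$.

For $\rho=1$, the right side of (9) is a product of $n$ equal factors. By symmetry and a Gaussian shift, each factor equals
$$2e^{b^2/2}\,\mathbb E[e^{\psi(y_1)}\mathbf 1_{y_1>0}]=e^{\kappa d+s}\big(1-(A(\theta)+o(1))\Delta\big).$$

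In both cases Markov's inequality gives the upper bound.

### 5.2 Lower bound: the points to be counted

Choose $u_1=-u_2$ so that the functions
$$\nu_j(y)=a_1a_2e^{a_jy+\psi(y)}\mathbf 1_{y>u_j}$$
satisfy (7) with $t_1=t_2=0$. If $\theta=0$ or $a_1=a_2$, take $u_1=0$. Otherwise the intermediate value theorem applies: both sides are positive and continuous in $u_1$, the left side decreases to $0$ as $u_1\to\infty$, and the right side decreases to $0$ as $u_1\to-\infty$.

For $i$ in class $j$, put
$$w_i(Z_i)=e^{\psi(y_i)}\mathbf 1_{y_i>u_j+\eta},\qquad w(Z)=\prod_iw_i(Z_i).$$
Since $\tau$ and $b-\tau$ are at least $b/5$ when $\rho<1$,
$$0\le w_i\le C,\qquad w_i(z)=1+O(e^{-cK})\quad\text{for }|z|\le b/10.\tag{10}$$
The same holds for $\rho=1$. By Lemma 4.3 and (8), $\log\mathbb Ew=-n\Delta(A(\theta)+o(1))$. The same lemma shows that $\log\mathbb Ew^p$ and its derivative in $p$ are $O(n\Delta)$ for $p\in[1,2]$. Hence
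$$\|w\|_p\le e^{C(p-1)n\Delta}\,\mathbb Ew.\tag{11}$$

Let $\tilde{\mathbb P}$ be the product law with density $w/\mathbb Ew$ with respect to the law of $Z$. Then
$$\tilde{\mathbb E}\log w=n\Delta(M+o(1)),\qquad M=\sum_j\int\nu_j\psi.$$
Let $\mathcal T$ be the set of $Z$ for which:

- $w>0$ and $|\log w-\tilde{\mathbb E}\log w|\le n^{2/3}$;
- in each class, the empirical distribution function of the primary costs is uniformly within $n^{-1/3}$ of its $\tilde{\mathbb P}$-mean;
- $|N|\le\sqrt k/K$ and $\mathcal G$ holds.

We have $\tilde{\mathbb P}(\mathcal T)\to1$. The first two conditions follow from independence. So does the bound on $N$, since $\tilde{\mathbb E}Z_i=O(e^{-cK})$ by (10). For $\mathcal G$, Cauchy–Schwarz and (11) give $\tilde{\mathbb P}(\mathcal G^c)\le Ce^{-k\delta_0/2+Cn\Delta}\to0$.

Set $I=(\tilde{\mathbb E}\log w-\log\mathbb Ew)/n=(M+A(\theta)+o(1))\Delta$. Undoing the change of measure gives
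$$\Pr[\mathcal T]=e^{-nI+o_n(n)},\qquad\mathbf 1_{\mathcal T}\le e^{o_n(n)}\Pr[\mathcal T]\,\frac w{\mathbb Ew}.\tag{12}$$
Define the level
$$h=2n\sqrt{\kappa(s-I)}=n(\kappa+s-I+o(\Delta)).$$

Make these constructions at every center $x\in\Sigma$, with independent auxiliary variables $N$. Call $x$ *good* if $G(x)\in[h,h+1]$ and its events $\mathcal T$ and $\mathcal R$ hold. These three conditions are independent, so the number $X$ of good points has $\mathbb EX=e^{o_n(n)}$.

If some point is good, Lemmas 4.2 and 4.4 give
$$F_\theta(G;\Sigma)\ge h+n\Delta(M-o(1))=n\big[\kappa+s-(A(\theta)+o(1))\Delta\big].\tag{13}$$
It remains to bound $\mathbb EX^2$. We group pairs $x,x'$ by their overlap $q$.

### 5.3 Large and intermediate overlaps

At a good point, every primary cost exceeds $\eta$ after the shift by $u_j$. The same is true of secondary costs: $y_i'\ge y_i$ in class 2, and the unshifted flip cost in class 1 is $2y_i+2b\tau>\eta$. Hence $\Psi(v)\le-\eta D/2$.

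By Lemma 4.2, a good point is therefore the strict maximizer of $G$ on its neighborhood $\{\delta\le\delta_1\}$. So two distinct good points cannot have $q\ge1-\delta_1$. For even $d$, the identity $G(-v)=G(v)$ also excludes $-1<q\le-1+\delta_1$. The pairs $x'=\pm x$ contribute at most $2\mathbb EX$.

For intermediate $q$, with $\beta=\max(q^d,0)$,
$$\Pr[G(x)+G(x')\ge2h]\le\exp\big(-2n(s-I)/(1+\beta)\big).$$
By Lemma 4.1, there are at most $\exp(n[2s/(1+\beta)-c\rho K^{-6}])$ pairs with this overlap. There are at most $2k+1$ overlaps, and $I=O(\Delta)$. So these pairs contribute $o_n(1)$ in total.

### 5.4 Small overlaps

Suppose $|q|\le K^{-3}$. We claim that
$$\Pr[x,x'\text{ good}]\le\Pr[x\text{ good}]^2\exp\big(Cn\rho K|q|^d+Cn\Delta|q|^{d-1}+o_n(n)\big).\tag{14}$$

Let $\Pi$ be the plane spanned by $x$ and $x'$. Put $e=(x'-qx)/\sqrt{1-q^2}$ and $\alpha=\langle Z,e\rangle$. Primes denote the corresponding objects at $x'$.

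The restriction of $W$ to $\Pi$ determines $G(x),G(x'),\alpha,\alpha'$. The projections of $Z,Z'$ onto $\Pi^\perp$ are independent of this restriction, and have cross-covariance $q^{d-1}$ times the identity. Let $p=1+|q|^{d-1}$. Apply (T3), and then Jensen's inequality in the independent variables $N,N'$, to get
$$\mathbb E[ww'\mid W|_\Pi]\le\mathbb E[w^p\mid\alpha]^{1/p}\,\mathbb E[w'^p\mid\alpha']^{1/p}.\tag{15}$$

We next show that
$$\mathbb E[w^p\mid\alpha]\le e^{\alpha^2/10+o_n(n)}\,\mathbb Ew^p.\tag{16}$$
Given $\alpha$, we can write $Z=Z^0+(\alpha-\langle Z^0,e\rangle)e$, with $Z^0$ standard Gaussian. The event $|\langle Z^0,e\rangle|\le1$ is independent of $Z$ and has probability at least $1/2$. Also $\|e\|_\infty\le3/\sqrt k$. Let $\hat w_i(z)$ be the supremum of $w_i$ within distance $3/\sqrt k$ of $z$, and put $\chi_i(t)=\log\mathbb E\,\hat w_i(Z_i^0+t)^p$. Then
$$\mathbb E[w^p\mid\alpha]\le2\exp\sum_i\chi_i(\alpha e_i).$$

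By (10), $\chi_i\le C$ everywhere. Differentiating the Gaussian kernel shows that $\chi_i,\chi_i',\chi_i''$ are $o(1)$ uniformly on bounded sets. Together these facts give
$$\chi_i(t)\le\chi_i(0)+\chi_i'(0)t+t^2/10\qquad\text{for all }t.$$
By symmetry, the vector $(\chi_i'(0))_i$ is a multiple of $x$, so it is orthogonal to $e$. The weights are bounded and piecewise continuous, so $\sum_i\chi_i(0)=\log\mathbb Ew^p+o_n(n)$, uniformly in $p$. This proves (16).

Now condition on values of $G(x),G(x')$ in $[h,h+1]$. The variable $\alpha$ is uncorrelated with $G(x)$, and its correlation with $G(x')$ is $\sqrt d\,q^{d-1}\sqrt{1-q^2}$. Its conditional law is thus Gaussian, with variance at most $1$ and squared mean at most
$$Cnsd\,q^{2d-2}\le Cn\rho K|q|^d.$$
The same holds for $\alpha'$. By Cauchy–Schwarz, the conditional mean of $e^{(\alpha^2+\alpha'^2)/10}$ is at most $Ce^{Cn\rho K|q|^d}$.

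Finally, the bivariate Gaussian density gives
$$\Pr\big[G(x),G(x')\in[h,h+1]\big]\le\Pr\big[G(x)\in[h,h+1]\big]^2e^{Cns|q|^d+o_n(n)}.$$
Combining these bounds with (11), (12), (15) and (16) proves (14).

### 5.5 Conclusion

Sum (14) using (2) and (3), and include the pairs from Section 5.3. This gives
$$\mathbb EX^2\le e^{n\zeta+o_n(n)},\qquad\zeta=\max_{0\le t\le K^{-3}}\big(C\Delta t^{d-1}-f(t)/2\big).$$
Since $\Delta=o(\rho)$, we have $\zeta=0$ for $d\ge3$ and $\zeta=O(\Delta^2)$ for $d=2$.

By Cauchy–Schwarz, (13) holds with probability at least $e^{-n\zeta-o_n(n)}$. By (T1), it then holds whp after subtracting $2n\sqrt{\kappa\zeta}+o_n(n)$. The case $d=2$ occurs only in the sparse limit, where $\kappa\to0$. So this loss is $o(n\Delta)$ in all cases. ∎

## 6 Proof of Theorem 2.2

Take the spike as the center. Whp $\ell(x)=2n\kappa+o_n(n)$, and the hypotheses of Lemma 4.2 hold. For even $d$, the neighborhood of $-x$ duplicates that of $x$, which changes free energies by at most $\log2$. Recall that $2\kappa=\kappa+s-r\Delta$.

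### 6.1 Overlaps near one

Appendix A gives
$$m_j:=\int e^{a_jy}\phi(y)\,dy=a_j\int e^{a_jy}\psi(y)\,dy=\frac{\pi\theta}{\sin(\pi a_j\theta)}.\tag{17}$$
Take $\nu_j(y)=a_1a_2e^{a_jy}$ and $t_1=-t_2=\log(m_2/m_1)$. Then $m_je^{a_jt_j}=m_1^{a_2}m_2^{a_1}=B(\theta)$ for both $j$. So (7) holds, and
$$\sum_j\int\nu_j(y)\psi(y-t_j)\,dy=(a_2+a_1)B(\theta)=B(\theta).$$
Lemmas 4.3 and 4.4, with the law of large numbers, prove the lower bound in part 1.

For the upper bound, use Lemma 4.2(a) and shift the costs by $t_j$. Then allow all combinations of moves, whether or not they preserve the size of the support. With $j(i)$ the class of $i$,
$$F_\theta(\ell;\{\delta\le\delta_0\})-\ell(x)\le\sum_i\psi(y_i-t_{j(i)}-\eta)+\sum_i\psi(y_i'-|t_1|-\eta).$$
The last sum is absent when $\rho=1$. By Lemma 4.3 and the law of large numbers, the right side is $n\Delta(B(\theta)+o(1))$ whp.

### 6.2 Intermediate overlaps

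Lemma 4.2(b) handles $\delta_0<\delta\le\delta_1$. For intermediate $q$, let $U$ be the set of points with this overlap, and let $\beta=\max(q^d,0)$. The variables $\ell(v)-q^d\ell(x)$ are centered Gaussians of variance at most $2n\kappa(1-\beta^2)$.

Use $(\sum e^{z_v})^p\le\sum e^{pz_v}$ with $p=1/(1+\beta)$, followed by Markov's inequality. Whp, for all such $q$ at once,
$$F_1(\ell;U)\le2n\kappa\beta+(1+\beta)\log|U|+n\kappa(1-\beta)+o_n(n).$$
By Lemma 4.1 this is at most $n[\kappa+s+O(\Delta)-c\rho K^{-6}]$. Summing over the at most $2k+1$ overlaps proves part 2.

### 6.3 Small overlaps

We show that forcing overlap $m$ with the spike costs order $m^2$ in the free energy of the noise. The constant will be large enough to outweigh the signal.

Let $\sigma=1$ if $d\ge3$, and $\sigma=K^{-3}$ if $d=2$. Put $\Sigma'=\{v\in\Sigma:\|v_S\|^2\le\sigma\}$, where $v_S$ is the restriction of $v$ to the support of the spike. For $d=2$, the fraction of points outside $\Sigma'$ is at most $(e\rho/\sigma)^{\sigma k}\le e^{-ns\sigma/2}$. Markov's inequality then gives, whp,
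$$F_1(\ell;\mathcal C\setminus\Sigma')\le n(\kappa+s-s\sigma/2+2\kappa K^{-6})+o_n(n).$$
By Theorem 2.1, this is at most $F_\theta(G;\Sigma)-\Omega(n)$. So we may restrict to $\Sigma'$.

We claim that, for a constant $c$ independent of $m$, whp
$$F_\theta(G;\Sigma'\cap\{|q|\ge m\})\le F_\theta(G;\Sigma')-cn\rho m^2/\sqrt\sigma.\tag{18}$$

Let $\gamma_v$ be independent standard Gumbel variables, and put $\hat G(v)=G(v)+\theta\gamma_v$. For any nonempty $U$ independent of them, $\max_U\hat G-F_\theta(G;U)$ is $\theta$ times a standard Gumbel variable. For $\epsilon>0$, define
$$V=\{v\in\Sigma':\hat G(v)\ge\max_{\Sigma'}\hat G-n\epsilon\}.$$

Let $G_S$ consist of the terms of $G$ with at least one index in $S$, and let $G_S'$ be an independent copy. For $z>0$, the process $G+zG_S'$ has the law of $G+(\sqrt{1+z^2}-1)G_S$. Adding $\theta\gamma_v$ and comparing expected maxima gives
$$-n\epsilon+z\,\mathbb E\max_VG_S'\le\frac{z^2}2\,\mathbb E\max_{\Sigma'}G_S.$$
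On $\Sigma'$, the variance of $G_S$ is at most $4n\kappa\sigma$, so the last expectation is at most $3ns\sqrt\sigma$. Optimizing in $z$ yields
$$\mathbb E\max_VG_S'\le n\big(6\epsilon s\sqrt\sigma\big)^{1/2}.$$

Keep only the entries of the unsymmetrized noise whose first index lies in $S$. This shows that
$$\mathbb E\big(G_S'(v)-G_S'(v')\big)^2\ge2n\kappa\big\|v_S\otimes v^{\otimes(d-1)}-v_S'\otimes v'^{\otimes(d-1)}\big\|^2\ge2n\kappa\min_\pm\|v_S\pm v_S'\|^2.$$
Given $S$, the signs of $x$ are independent of $V$. By Hoeffding's inequality, (T4) applies on $V$ to $Y_v=\sqrt{2n\kappa}\,|\langle\bar x,v\rangle|$. Dividing by $\sqrt{2n\kappa k}$ gives
$$\mathbb E\max_V|q|\le C\big(\epsilon\sqrt\sigma/\rho\big)^{1/2}+k^{-1/2}.$$

Take $\epsilon$ to be a sufficiently small constant times $\rho m^2/\sqrt\sigma$. Then, with probability at least $1/2$, no point of $V$ has $|q|\ge m$. The two free energies in (18) are concentrated by (T1), and by symmetry their conditional means do not depend on $x$. So their difference is at least $n\epsilon-o_n(n)$ whp, which proves (18).

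On the shell $m\le|q|\le\min(2m,K^{-3})$, the signal adds at most $8n\kappa m^2K^{-3(d-2)}$. The ratio of this gain to the loss in (18) is at most
$$CLK^{-3(d-2)}\sqrt\sigma=O(K^{-1/2}),$$
uniformly in $m$. Finitely many dyadic shells cover $\mathcal C\cap\{|q|\ge m\}$, and part 3 follows. ∎

## Appendix A. The constants

**Proof of (17).** Since $\psi'=-\phi$, integration by parts gives the first equality. Substituting $z=e^{y/\theta}$ gives Euler's integral
$$\theta\int_0^\infty\frac{z^{a_j\theta-1}}{1+z}\,dz=\frac{\pi\theta}{\sin(\pi a_j\theta)}.$$
At $\theta=0$ the value is $1/a_j$, directly.

**Proof of (8).** In the last expression of (8), replace $y$ by $-y$ in one summand and use $\psi(-y)=\psi(y)+y$. This gives the middle expression. Its value is $1$ at $\theta=0$ and $0$ at $\theta=1$.

For $0<\theta<1$ and $j=1$, substitute $z=e^{-y/\theta}$ and integrate by parts. The middle expression becomes
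$$a_2\theta\int_0^\infty z^{-a_1\theta}\big[z^{\theta-1}-(1+z)^{\theta-1}\big]dz.$$
Now use $z^{\theta-1}=\Gamma(1-\theta)^{-1}\int_0^\infty t^{-\theta}e^{-tz}dt$ and integrate in $z$ first. The result is
$$a_2\theta\,\frac{\Gamma(1-a_1\theta)}{\Gamma(1-\theta)}\int_0^\infty t^{-a_2\theta-1}(1-e^{-t})\,dt=A(\theta).$$
The case $j=2$ is symmetric.

**The inequality $R(0)<R(1)$.** Write $a_1=(1-z)/2$, with $0\le z\le1/2$. Then
$$\log(B(0)/2)=-\tfrac12\log(1-z^2)+z\operatorname{artanh}z\le1.7z^2.$$
Here the left side is a power series in $z^2$ with positive coefficients, so it suffices to check $z=1/2$. Hence $R(0)\le1+2e^{1.7z^2}\le3+4.4z^2$. On the other hand, $R(1)=\pi\sec(\pi z/2)\ge\pi+3.87z^2$. The difference is at least $\pi-3-0.53/4>0$.

## Appendix B. Proof of Proposition 1.4

Let $f_\rho$ be the overlap rate function used in [PWB]. By the definition of their bound,
$$(\lambda^*)^2/4\le f_\rho(t)(1+t^{-d})/2\qquad\text{for all }t\in(0,1).$$
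Take $t=1-\delta$ with $d\delta\le1/2$. Since $f_\rho\le s$ and $t^{-d}\le1+d\delta+2d^2\delta^2$,
$$s-(\lambda^*)^2/4\ge s-f_\rho(1-\delta)-\rho\delta\,(K/2+Kd\delta).\tag{19}$$

For $\rho=1$, counting the ways to make $n\delta/2$ flips gives $s-f_1(1-\delta)\ge\frac\delta2\log\frac2\delta$. With $\delta=2^{-d}$, the right side of (19) is at least $2^{-d}/3$, which has order $\sqrt d\,\Delta$.

For $\rho<1$, counting the ways to make $k\delta$ removals and $k\delta$ insertions gives
$$s-f_\rho(1-\delta)\ge\rho\delta\,(\Lambda+2\log(1/\delta)).$$
Choose $\delta=\min\{1/(dK),\,e^{\Lambda/2-K/4-1}\}$. Then the right side of (19) is at least $\rho\delta$. We have both $\Delta\le\rho e^{-cK}$ and $\Delta\le C\rho e^{\Lambda/2-K/4}/\sqrt K$, so $\rho\delta/\Delta\to\infty$. ∎
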